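# Parking Permit Problems with a Fixed Price List

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2D parking permit problem, a group of varying size must be served every day by permits, each with a length, a capacity and a price. Known tight competitive ratios describe the worst price list with $K$ lengths. We fix the list, and ask what ratio it admits and whether varying the size of the group makes it harder. All results concern randomized algorithms against an oblivious adversary.

We define an explicit number $\Lambda$ for every list, and prove that the hardest fixed group size has ratio $\Theta(\Lambda)$. Varying the size costs only a constant factor on orthogonal lists. This determines, up to constants, the ratio of every list for the parking permit problem and its multi and group versions. For instance, geometrically spaced lengths $\delta$ with prices $\delta^\alpha$, for fixed $0<\alpha<1$, have ratio $\Theta((\lg K)^{1-\alpha})$.

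Hierarchical lists have ratio $O(\Lambda\cdot\min\{\Lambda,\lg^* K\})$, and there are hierarchical lists with arbitrarily large $\Lambda$ and ratio $\Omega(\Lambda^2)$. Arbitrary lists have ratio $O(\lg K)$, which is attained by lists with $\Lambda=1$.

*Keywords:* parking permit, leasing optimization, online algorithms, instance optimality

## 1. Introduction

Marta buys parking for the employees of a small firm. Each morning she learns how many of them are driving, and she must hold enough permits for all. The garage sells permits of several lengths and capacities, and its prices have not changed in years. Marta has heard that every strategy can be forced to overpay by a factor that grows with the number of permit types. But that statement is about prices chosen by an adversary, and she only cares about the prices on the wall.

**Problem 1 (2D Parking Permit [9] (2DPP)).** A **price list** $\Pi$ is a finite set of types. Type $k$ has length $\delta_k\in\mathbb N$, capacity $\phi_k\in\mathbb N\cup\{\infty\}$ and price $\gamma_k>0$. Demands $r_0,r_1,\ldots\in\mathbb Z_+$ are revealed one day at a time. We may buy any number of permits, each valid for $\delta_k$ consecutive days. The permits valid on day $t$ must have total capacity at least $r_t$. The goal is to minimize the total price.

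We write $K$ for the number of distinct lengths, and we read $\lg K$ and $\lg^*K$ as at least 1 in asymptotic bounds. De Lima, San Felice and Lee [6] single out two classes of lists.

- A list is **hierarchical** if its types can be ordered so that lengths and capacities are both non-decreasing.
- A list is **orthogonal** if its types are all pairs of a length $\delta_k$ and a capacity $\phi_\ell$, at price $\gamma_k\mu_\ell$.

Orthogonal lists include the group parking permit problem (GPP), with $\phi=(1,\infty)$ and $\mu=(1,M)$, and the multi parking permit problem (MPP), with the single capacity 1. The parking permit problem (PP) is MPP with demands in $\{0,1\}$.

Let $\mathrm{cr}(\Pi)$ be the optimal randomized competitive ratio for $\Pi$ against an oblivious adversary. Let $\mathrm{cr}_{\rm fix}(\Pi)$ be the supremum, over $r\in\mathbb N$, of the optimal ratio when all demands lie in $\{0,r\}$. The second quantity measures only uncertainty about time, while the first also includes uncertainty about capacity.

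**Question 2.** What is $\mathrm{cr}_{\rm fix}(\Pi)$ for a given list $\Pi$, and how much larger can $\mathrm{cr}(\Pi)$ be?

The authors of [6] conjecture informally that time and capacity are not independent difficulties. Question 2 gives one precise meaning to that conjecture.

**Related Work.** Meyerson [11] introduced PP and proved that its worst-case ratio is $\Theta(K)$ for deterministic and $\Theta(\lg K)$ for randomized algorithms. Coester and Turoczy [5] sharpened these to exactly $K$ and to $\ln K+\ln\ln K+O(1)$. Their lower bounds use lists with very widely spaced lengths. Wang, Liang and Li [14] give price-dependent ratios for a model with two purchasing options. We know of no work that determines the randomized ratio of an arbitrary given list, even for PP.

Deterministic algorithms whose ratio is linear in the number of types are known for 2DPP and its special cases [6, 9, 10]. A randomized $O(\lg K)$ bound for MPP appears in [6], where a randomized $o(K)$ bound for GPP and for hierarchical lists is left open.

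We borrow several ideas. Our algorithm follows the online primal-dual method [3], with leaky buckets in place of multiplicative updates. Serving each demand by one large purchase follows the reduction from capacitated to priority covering in [4]. Our rounding by price classes is in the spirit of generalized caching [1]; see [2] for online rounding in more general geometric set systems. The memoryless runs in our lower bounds come from [11]. Our formula was suggested by the exact Hausdorff measure of the range of a subordinator [8, 13], whose gauge in the stable case is $x^\alpha(\log\log(1/x))^{1-\alpha}$. No result from that theory is used.

**Our Contribution.** We define the **splitting number** $\Lambda(\Pi)$. Informally, it is the largest $\lambda$ such that, for some $p$, at least $2^p$ useful permits become $\lambda$ times more expensive when bought in $p$ consecutive pieces. We prove the following, with absolute constants.

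1. Every list has $\mathrm{cr}_{\rm fix}=\Theta(\Lambda)$ (Theorem 15).
2. Every orthogonal list has $\mathrm{cr}=\Theta(\Lambda)$ (Theorem 16).
3. Every hierarchical list has $\mathrm{cr}=O(\Lambda\cdot\min\{\Lambda,\lg^*K\})$ (Theorem 21). The bound $O(\Lambda^2)$ cannot be improved as a function of $\Lambda$ (Theorem 25).
4. Every list has $\mathrm{cr}=O(\lg K)$, and some lists with $\Lambda=1$ have $\mathrm{cr}=\Omega(\lg K)$ (Theorem 26).

The first two results are new already for PP. For example, the list with lengths $4^k$ and prices $2^k$, which is used for deterministic lower bounds [12], has randomized ratio only $\Theta(\sqrt{\lg K})$. The last result also answers the open question of [6] mentioned above.

**Organization of the Paper.** Section 2 defines $\Lambda$, and Section 3 gives the algorithm behind all our upper bounds. Sections 4, 5 and 6 treat orthogonal, hierarchical and arbitrary lists. Section 7 collects the results and some open questions.

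## 2. The Splitting Number

**Hypothesis 3 (Dyadic List).** All lengths, finite capacities and prices are powers of two.

To enforce this, round lengths and capacities down and prices up. In an orthogonal list, round $\gamma_k$ and $\mu_\ell$ separately. An original permit can replace a rounded one at no extra cost. Conversely, four rounded permits replace an original one at no more than 16 times its price. So both ratios change by a factor of at most 16, and both classes of lists are preserved. We assume Hypothesis 3 throughout, and $\Lambda$ always refers to the rounded list.

An interval of length $\delta$ is **aligned** if it starts at a multiple of $\delta$. Any permit can be replaced online by two aligned ones, as in the Interval Model [6, 11].

The **height** $h_t$ of a positive demand $r_t$ is $r_t$ rounded up to a power of two. Below, $h$ ranges over $1,2,4,\ldots$, while lengths $x$ and rates $\rho,\sigma$ range over $\{2^i:i\in\mathbb Z\}$. Let

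$$c(x,h):=\min_k\ \gamma_k\max\{1,x/\delta_k\}\max\{1,h/\phi_k\},\qquad \kappa(x,h):=c(x,h)/x .$$

Thus $c(x,h)$ is the price of serving demand $h$ for $x$ days with copies of one type, and $\kappa(x,h)$ is the **rate** of doing so. We call $c(\cdot,h)$ the **slice** of height $h$. When $x$ doubles, either $c$ doubles or $\kappa$ halves, and the other stays the same.

**Definition 4.** A **rung** of slice $h$ is a length $x$ with $c(x/2,h)=c(x,h)$ and $c(2x,h)=2c(x,h)$. Its rate $\kappa(x,h)$ is a **rung rate**. Let $\Lambda_h$ be the largest $\lambda$ such that, for some $p\in\{1,2,4,\ldots\}$, at least $2^p$ rungs $x$ satisfy

$$p\cdot c(x/p,h)\ \ge\ \lambda\cdot c(x,h).$$

If slice $h$ has only one rung, let $\Lambda_h:=1$. The **splitting number** is $\Lambda:=\max_h\Lambda_h$.

Note that $\Lambda_h$ is a power of two, and that $\lambda\le p$ in the definition. For $\rho$ at least the smallest rung rate, let $f_h(\rho)$ be the least $x$ with $\kappa(x,h)\le\rho$, and let $g_h(\rho):=\rho f_h(\rho)$.

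**Fact 5.** *Fix $h$.*

*(a) Each rung $x$ is the length of every type that attains $c(x,h)$, so there are at most $K$ rungs. The rung of rate $\sigma$ is $f_h(\sigma)$.*

*(b) We have $g_h(\rho)=c(f_h(\rho),h)$ and $g_h(2\rho)\le g_h(\rho)$, with equality unless $2\rho$ is a rung rate.*

*(c) For every $x$ there is a rung rate $\sigma$ with $\sigma\max\{x,f_h(\sigma)\}=c(x,h)$.*

*Proof.* Let type $k$ attain $c(x,h)$. If $\delta_k<x$, then $c(x/2,h)<c(x,h)$. If $\delta_k>x$, then $c(2x,h)=c(x,h)$. So $\delta_k=x$ at a rung. A rate is a rung rate exactly when $\kappa(\cdot,h)$ takes it at two consecutive lengths, and the rung is the first length with that rate. This proves (a).

The rates at $f_h(\rho)$ and $f_h(\rho)/2$ are $\rho$ and $2\rho$. Hence $f_h(2\rho)\le f_h(\rho)/2$, with equality unless $2\rho$ is a rung rate. This proves (b).

For (c), take $\sigma=\kappa(x,h)$ if $c(2x,h)=2c(x,h)$. Otherwise take the first rung after $x$, whose price is $c(x,h)$. □

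Let $R:=2\Lambda$. For a rung rate $\sigma$ of slice $h$, let $p_h(\sigma):=f_h(\sigma)/f_h(R\sigma)$. By Fact 5(b), $p_h(\sigma)\ge R$.

**Fact 6.** *For every $h$, the sum of $4^{-p_h(\sigma)}$ over the rung rates is at most $2^{1-R}$.*

*Proof.* If $p_h(\sigma)=p$, then the rung $x=f_h(\sigma)$ satisfies $p\,c(x/p,h)=R\,c(x,h)$. Since $R>\Lambda_h$, fewer than $2^p$ rungs do so. The sum is therefore at most $\sum_{p\ge R}2^{-p}$. □

## 3. An Online Algorithm

Let $E:=\lceil\lg K\rceil+3$. A **plan** gives each height $h$ a non-empty finite set of rates $\rho$ for which $f_h(\rho)$ is defined. It also gives them integer exponents $1\le e_h(\rho)\le E$ with $\sum_\rho2^{-e_h(\rho)}\le1/2$. Later sections choose different plans.

A **block** $(\rho,x)$ bought on day $t$ is valid on the days in $[t,t+x)$. It serves every height $h$ with $c(x,h)\le\rho x$. It can be assembled from copies of one type for at most $\rho x$, which we take as its price.

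### 3.1. Buying Fractions of Blocks

For each rate $\rho$ and each $1\le i\le E$ we keep a **bucket** $B_{\rho,i}$, initially empty. At the end of each day it leaks $\min\{\rho,B_{\rho,i}\}$. We also keep a value $y_t$ for each day, initially zero.

**Algorithm AlgBuckets:** on each day $t$ with positive demand and height $h$, consider the rates $\rho$ in the plan of $h$.

**Step 1.** Let the *index* $i(\rho)$ be the least $i\ge0$ such that $i=e_h(\rho)$ or $B_{\rho,i+1}\ge g_h(\rho)$.

**Step 2.** While $\sum_\rho2^{-i(\rho)}<1$, increase $y_t$ continuously. Pour the same amount into every $B_{\rho,j}$ with $j\ge i(\rho)$, and keep the indices up to date.

**Step 3.** For each $\rho$ with $i:=i(\rho)<e_h(\rho)$, look for a valid *lot* of kind $(\rho,i)$ and length at least $f_h(\rho)$. If there is none, open one by buying a fraction $2^{-i}$ of block $(\rho,f_h(\rho))$.

Step 2 ends, because each index decreases once the bucket $B_{\rho,i(\rho)}$ reaches $g_h(\rho)$.

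**Lemma 7.** *Each positive demand is served by valid lots of total fraction at least $1/2$. The lots cost at most $8\sum_ty_t$.*

*Proof.* After Step 2, the rates with $i(\rho)=e_h(\rho)$ contribute at most $1/2$ to a sum that is at least 1. Every other rate has a valid lot that serves $h$. This proves the first claim.

Fix a kind $(\rho,i)$, and let $Y$ be the total poured into $B_{\rho,i+1}$. When a lot of length $x$ is opened, this bucket holds at least $\rho x$. So at least $\rho x$ leaks from it while the lot is valid. Call a lot *final* if no further lot of its kind is opened while it is valid. Final lots have disjoint lifetimes, so their values $\rho x$ add up to at most $Y$. Every other lot is at most half as long as the next one. Hence this kind costs at most $2\cdot2^{-i}Y$.

A unit increase of $y_t$ thus accounts for at most $\sum_\rho\sum_{j\ge i(\rho)}2\cdot2^{-(j-1)}\le8\sum_\rho2^{-i(\rho)}\le8$. □

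The **load** of a set $H$ of heights in an interval is the sum of $y_t$ over the days of the interval with $h_t\in H$.

**Lemma 8.** *If $\rho$ is in the plan of every $h\in H$, then the load of $H$ in any $x$ consecutive days is at most*

$$\rho x+\sum_{i=1}^E\max\{g_h(\rho):h\in H,\ e_h(\rho)\ge i\},$$

*where an empty maximum is zero.*

*Proof.* Let $G_i$ be the $i$-th maximum. Consider buckets $q_1,\ldots,q_E$ that are empty at the start of the interval and leak like the real ones. Let $q_i$ receive only what days with $h_t\in H$ pour into $B_{\rho,i}$, and let $q_0:=0$. Then $q_{i-1}\le q_i\le B_{\rho,i}$.

Leaking never increases $q_i-q_{i-1}$. Pouring increases it only when the index is exactly $i$. In that case $e_h(\rho)\ge i$ and $q_i\le B_{\rho,i}<g_h(\rho)\le G_i$. Therefore $q_i-q_{i-1}\le G_i$ at all times, and $q_E\le\sum_iG_i$. The entire load enters $q_E$, and at most $\rho x$ of it leaks. □

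We will look for a number $L$ such that, for every type $k$ and every interval of $\delta_k$ days:

- **(L1)** each single height $h$ has load at most $L\gamma_k\max\{1,h/\phi_k\}$;
- **(L2)** the set of all heights $h\le\phi_k$ has load at most $L\gamma_k$.

**Lemma 9.** *If (L1) and (L2) hold, then $\sum_ty_t\le18L\cdot\mathrm{opt}$.*

*Proof.* Take an aligned solution of cost at most $2\,\mathrm{opt}$. Sort its permits by non-increasing length, as in the Hanoi tower ordering of [6]. A permit of capacity $\phi$ occupies the levels $(z,z+\phi]$, where $z$ is the total capacity of the earlier permits whose intervals contain its own. Aligned intervals that meet are nested. So the permits valid on day $t$ occupy disjoint ranges that cover $(0,r_t]\supseteq(h_t/4,h_t/2]$. Divide $y_t$ among them in proportion to their intersections with $(h_t/4,h_t/2]$.

Consider a permit of price $\gamma$. By (L2), it receives at most $L\gamma$ from heights $h\le\phi$. A height $h>\phi$ contributes only if $\max\{\phi,2z\}<h<4(z+\phi)$. This range lies in $(2z,8z)$ if $z\ge\phi$, and in $(\phi,8\phi)$ otherwise, so it contains at most two heights. Each gives the permit a share of at most $4\phi/h$ of its load, which is at most $4L\gamma$ by (L1). The permit receives at most $9L\gamma$ in total. □

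### 3.2. Rounding

**Lemma 10.** *There is a randomized online algorithm that serves every demand and whose expected cost is at most 128 times the cost of the lots.*

*Proof.* Replace each lot of fraction $2^{-i}$ by $2^{E-i}$ *tokens*, each a full copy of its block. Let $n:=2^{E-1}$. By Lemma 7, every demand is served by at least $n$ valid tokens. We build $n$ solutions, called *colors*, and follow one chosen uniformly at random.

Round token prices up to powers of four, and say that price $4^a$ is *class* $a$. Rank tokens by the largest height they serve, breaking ties by creation order. Let $T_a$ consist of the $n$ highest valid tokens of class at least $a$, or all of them if there are fewer. Every token in $T_a\setminus T_{a+1}$ has class exactly $a$.

We maintain injective colorings $\chi_a:T_a\to\{1,\ldots,n\}$ such that $\chi_a$ and $\chi_{a+1}$ agree on $T_a\cap T_{a+1}$. Whenever a token of class $a$ gets a color in $\chi_a$, that color buys its block. Thus every colored token has been bought by its color. For the lowest class $a$, on a day with positive demand, $T_a$ has $n$ tokens and all of them serve the demand. So every color is feasible.

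Process creations and expirations one at a time. An event of class $b$ leaves $T_a$ unchanged for $a>b$, and adds at most one token to each other $T_a$. Update the colorings for $a=b,b-1,\ldots$ as follows. Tokens in $T_a\cap T_{a+1}$ copy their colors from $\chi_{a+1}$. The other tokens keep their colors when these are still free, and otherwise get unused ones.

Let $d_a$ count the new token-color pairs in $\chi_a$. At most $d_{a+1}+1$ of them are copied from $\chi_{a+1}$ or involve the added token. Each of these displaces at most one other token. So $d_a\le2(d_{a+1}+1)$ and $d_{b+1}=0$, which gives $d_a\le2^{b-a+2}$. The event costs at most $\sum_{a\le b}4^a2^{b-a+2}\le8\cdot4^b$.

Each token causes two events. Hence all colors together pay at most 64 times the original price of the tokens, which is $2n$ times the cost of the lots. □

Lemmas 7, 9 and 10 give the following.

**Theorem 11.** *If a plan guarantees (L1) and (L2) on a class of inputs, then there is a randomized $O(L)$-competitive algorithm for those inputs.*

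## 4. Fixed Group Size and Orthogonal Lists

### 4.1. The Lower Bound

Our lower bounds use finite random demand sequences in which each day $t$ has a **weight** $w_t\ge0$, with $w_t=0$ if $r_t=0$. The random choices are revealed over time. We write $\mathcal F_t$ for everything revealed up to day $t$, including $r_t$ and $w_t$. Unless stated otherwise, a choice is revealed on the first day that it governs.

**Lemma 12.** *Suppose that, for every type $k$, aligned interval $J$ of length $\delta_k$ and day $t\in J$,*

$$\mathbb E\Big[\sum_{s\in J,\ s\ge t}w_s\min\{1,\phi_k/r_s\}\ \Big|\ \mathcal F_t\Big]\le C\gamma_k .$$

*Then every online algorithm has expected cost at least $\mathbb E[\sum_tw_t]/(2C)$.*

*Proof.* Fix the algorithm's coins and align its permits, which at most doubles its cost. The hypothesis extends to days $t$ before $J$ by averaging. Credit a permit of type $k$ bought on day $t$ with the sum displayed above. Feasibility implies that the credits add up to at least $\sum_tw_t$. Each purchase on day $t$ is determined by $\mathcal F_t$, so its expected credit is at most $C$ times its price. □

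**Lemma 13.** *With demands in $\{0,h\}$, every randomized algorithm has ratio at least $\Lambda_h/32$.*

*Proof.* Write $c(x)$ for $c(x,h)$. We may assume $\lambda:=\Lambda_h\ge2$. Take $p\ge\lambda$ and $2^p$ rungs as in Definition 4. Discard the at most $\lg p$ rungs shorter than $p$, and *mark* every $(\lg p)$-th remaining one, starting with the first. There are at least $(2^p-\lg p)/\lg p\ge2^{p/2}$ marked rungs, and consecutive ones differ by a factor of at least $p$.

We define patterns $X_x$ of $x$ days and expected weight $c(x)$. Pattern $X_1$ is one demand $h$ of weight $c(1)$. For $x\ge2$ there are three cases, and all copies are independent.

1. If $c(x)=2c(x/2)$, then $X_x$ is two copies of $X_{x/2}$.
2. If $c(x)=c(x/2)$ and $x$ is not marked, then $X_x$ is a copy of $X_{x/2}$ followed by idle days.
3. If $x$ is marked, its first half holds a copy of $X_{x/2}$ with probability $\theta$. Its second half is a *burst* of $p/2$ slots of length $x/p$. We toss a fair coin for each slot, and fill the slot with a copy of $X_{x/p}$ if all coins of the burst so far are heads.

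A burst has expected weight at most $c(x/p)\le c(x)$, so some $\theta\in[0,1]$ makes the total exactly $c(x)$. The input is $X_x$ for the last marked rung.

*The online cost.* Let $\mathrm{rem}(x)$ be the largest conditional expected weight remaining in $X_x$ on any of its days. In the three cases, it is at most $\mathrm{rem}(x/2)+c(x)-c(x/2)$, $\mathrm{rem}(x/2)$ and $\max\{\mathrm{rem}(x/2),\mathrm{rem}(x/p)\}+c(x)$, respectively. By induction, $\mathrm{rem}(x)$ is at most $c(x)$ plus the prices of the rungs up to $x$. These prices are distinct powers of two, so $\mathrm{rem}(x)\le3c(x)$.

An aligned interval of length $\delta$ is idle, or contains the whole input, or holds one copy of $X_\delta$, or is a union of slots of one burst. In the last case, the current slot has at most $3c(\delta)$ remaining, and later slots add at most $c(\delta)$ in expectation. Since $c(\delta_k)\min\{1,\phi_k/h\}\le\gamma_k$, Lemma 12 applies with $C=4$.

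*The offline cost.* Serve $X_1$ for $c(1)$, and serve all copies recursively. As the one exception, serve a completely filled burst of $X_x$ directly for $c(x)$. Let $a(x)c(x)$ be the expected cost. Then $a(1)=1$, and $a$ changes only at marked rungs. At a marked rung, $a(x/2)=a(x/p)=:a$. The burst is filled with probability $q:=2^{-p/2}$, and then it has expected weight $(p/2)c(x/p)\ge\lambda c(x)/2$. Hence $a(x)\le a-q(a\lambda/2-1)$, that is,

$$a(x)-2/\lambda\ \le\ (1-q\lambda/2)(a-2/\lambda).$$

Here $q\lambda/2\le1/2$. After at least $1/q$ marked rungs, $a(x)\le2/\lambda+e^{-\lambda/2}\le4/\lambda$. The online cost is at least $c(x)/8$, so the ratio is at least $\lambda/32$. □

### 4.2. The Upper Bound

Let $b(h)$ be the least length of a type with capacity at least $h$, or $\infty$ if there is none. For each rung rate $\sigma$ of slice $h$, the **linear plan** contains the rate $R\sigma$ with exponent

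$$e_h(R\sigma):=3+\min\big\{2p_h(\sigma),\ \lceil\lg K\rceil,\ \lg(f_h(\sigma)/b(h))\big\}.$$

The third term is present only if $f_h(\sigma)\ge b(h)$, and it is needed only in Section 5. By Fact 6, $\sum_\rho2^{-e_h(\rho)}\le(1/2+1+2)/8<1/2$.

**Lemma 14.** *Under the linear plan, let $H$ be a set of heights that all have the same slice as $h$. Its load in $\delta_k$ consecutive days is at most $6R\,c(\delta_k,h)$.*

*Proof.* Take $\sigma$ from Fact 5(c) with $x=\delta_k$. The exponents of $R\sigma$ are at most $5p_h(\sigma)$, and $g_h(R\sigma)=R\sigma f_h(\sigma)/p_h(\sigma)$. By Lemma 8, the load is at most $R\sigma\delta_k+5R\sigma f_h(\sigma)$. □

So the linear plan satisfies (L1) with $L=6R$ on every list. If only one height occurs, (L2) follows from (L1). Together with Lemma 13, this answers the first part of Question 2.

**Theorem 15.** *Every price list has $\mathrm{cr}_{\rm fix}=\Theta(\Lambda)$.*

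For an orthogonal list, $c(x,h)=c_0(x)\mu(h)$, where $c_0(x)=\min_k\gamma_k\max\{1,x/\delta_k\}$ and $\mu(h)=\min_\ell\mu_\ell\max\{1,h/\phi_\ell\}$. Partition the heights $h\le\phi_\ell$ by the value of $\mu(h)$, which is a power of two at most $\mu_\ell$. Lemma 14 applies to each part. The loads in $\delta_k$ days therefore add up to at most $12R\gamma_k\mu_\ell$, which is (L2). All slices are proportional, so $\Lambda=\Lambda_1$.

**Theorem 16.** *Every orthogonal list has $\mathrm{cr}=\Theta(\Lambda)$, and $\Lambda$ depends only on the pairs $(\delta_k,\gamma_k)$. In particular, PP, MPP and GPP with these pairs have ratio $\Theta(\Lambda)$, uniformly in $M$.*

**Corollary 17.** *Fix $0<\alpha<1$ and an integer $\nu\ge2$. With lengths $1,\nu,\ldots,\nu^{K-1}$ and prices $\gamma_k=\delta_k^\alpha$, the ratios of PP, MPP and GPP are $\Theta((\lg K)^{1-\alpha})$. The constants depend only on $\alpha$ and $\nu$.*

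*Proof.* After rounding, $c_0(x)=\Theta(x^\alpha)$ for $1\le x\le\nu^{K-1}$. In this range, $c_0$ can neither stay constant nor keep doubling for more than $O(1)$ consecutive doublings of $x$. So there are $\Theta(K)$ rungs. All but at most $\lg p$ of them satisfy $x\ge p$, and hence $p\,c_0(x/p)/c_0(x)=\Theta(p^{1-\alpha})$. The largest admissible $p$ in Definition 4 is $\Theta(\lg K)$. □

## 5. Hierarchical Lists

### 5.1. Upper Bounds

Delete every type for which a later type is no more expensive. This changes neither $c$ nor the optimum, and makes prices strictly increasing. Fix a type $k$, and let $H_\sigma:=\{h\le\phi_k:\kappa(\delta_k,h)=\sigma\}$.

**Fact 18.** *If $h\in H_\sigma$, then $\sigma$ is a rung rate of slice $h$ and $f_h(\sigma)\le\delta_k$. If every $H_\sigma$ has load at most $L\sigma\delta_k$ in $\delta_k$ days, then (L2) holds for $k$ with $2L$.*

*Proof.* Every type after $k$ costs at least $2\gamma_k\ge2c(\delta_k,h)$. For every other type, its term in the definition of $c$ doubles when $x$ goes from $\delta_k$ to $2\delta_k$. So $c(2\delta_k,h)=2c(\delta_k,h)$, which gives the first claim. The second holds because $\sigma\le\gamma_k/\delta_k$ whenever $H_\sigma\neq\emptyset$. □

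**Lemma 19.** *Every hierarchical list has a plan with $L=O(R^2)$.*

*Proof.* Fix $h$ and omit it from subscripts. For a rung rate $\sigma$, let $\sigma'$ be the largest rung rate that is at most $R\sigma$, and let $u:=\min\{p(\sigma),p(\sigma')\}\ge2$. Put the rate $R^2\sigma$ in the plan, with exponent $e:=3+\min\{2u,\lceil\lg K\rceil\}$. Each $\sigma'$ arises from at most $1+\lg R$ values of $\sigma$. By Fact 6, the sum of $2^{-e}$ is at most $((2+\lg R)2^{1-R}+1)/8<1/2$.

By Fact 5(b), $g(R\sigma)=g(\sigma')$ and $g(R^2\sigma)\le g(R\sigma')$. Therefore

$$\frac{f(R\sigma)}{f(R^2\sigma)}=\frac{R\,g(R\sigma)}{g(R^2\sigma)}\ \ge\ \frac{R\,g(\sigma')}{g(R\sigma')}=p(\sigma').$$

Since $e\le4u$, we obtain $f(R^2\sigma)\le f(\sigma)/u^2\le16f(\sigma)/e^2$.

Now let $H$ be any set of heights that have $\sigma$ as a rung rate, with $f_h(\sigma)\le x$. By Lemma 8, its load in at most $x$ days is at most

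$$R^2\sigma x\Big(1+16\sum_{i\ge1}i^{-2}\Big)\le28R^2\sigma x .$$

This gives (L1) by Fact 5(c), and (L2) by Fact 18. □

**Lemma 20.** *On every hierarchical list, the linear plan has $L=O(R\lg^*K)$.*

*Proof.* By Lemma 14 and Fact 18, it suffices to bound the load of $H_\sigma$ in $\delta:=\delta_k$ days. Its lowest height has load at most $6R\sigma\delta$, and we set that height aside.

Every other $h\in H_\sigma$ satisfies $f_h(\sigma)\ge b(h)$. Otherwise, the type attaining this rung has capacity below $h$, so its rate at height $h/2$ is $\sigma/2$. Then $\kappa(\delta,h/2)\le\sigma/2$, and $h$ is the lowest height of $H_\sigma$.

Let $\delta/P_1<\cdots<\delta/P_s$ be the distinct values of $f_h(R\sigma)$ on the remaining heights. Consider $h$ with value $\delta/P_a$, so that $p_h(\sigma)\le P_a$. If $a>1$, take $h'$ with value $x':=\delta/P_{a-1}$, and a type $j$ attaining $c(x',h')$. The minimality of $f_{h'}(R\sigma)$ gives $\delta_j\ge x'$. Also $\phi_j<h$, since otherwise $c(x',h)\le\gamma_j\le R\sigma x'$ and $f_h(R\sigma)\le x'$. As the list is hierarchical, $b(h)\ge\delta_j\ge x'$. Thus

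$$e_h(R\sigma)\le E_a:=3+\min\{2P_a,\ \lceil\lg K\rceil,\ \lg P_{a-1}\},$$

where the last term is absent for $a=1$. By Lemma 8, the load is at most $R\sigma\delta(1+\sum_aE_a/P_a)$.

The $P_a$ are distinct powers of two. So the terms with $P_a\ge\lceil\lg K\rceil$ add up to $O(1)$, and so do those with $\lg P_{a-1}\le\sqrt{P_a}$. Every other term is at most 5 and, unless $a=1$, has $P_a<\lceil\lg K\rceil$ and $P_{a-1}>2^{\sqrt{P_a}}$. There are $O(\lg^*K)$ such terms. □

**Theorem 21.** *Every hierarchical list has $\mathrm{cr}=\Omega(\Lambda)$ and $\mathrm{cr}=O(\Lambda\cdot\min\{\Lambda,\lg^*K\})$.*

### 5.2. The Square Is Necessary

Fix a power of two $S\ge4$, and let $m:=S/2$. We build lists on which an adversary chains $m$ bursts of different heights, each overloading the same permit by a factor $S$.

A **tower** is a rooted tree of types together with a weighted pattern. The rate $\gamma_k/\delta_k$ of each child is $S$ times that of its parent, and lengths strictly increase in post-order. The pattern has the length of the root, and its expected weight is the price of the root. We may stretch the lengths and the pattern by a power of two, and we may scale prices and weights by a power of two. The *span* of a tower is the ratio of its longest length to its shortest.

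Each demand in the pattern equals the capacity of a leaf. Capacities are assigned only when the construction is complete, as $N,N^2,\ldots$ in post-order, for a sufficiently large power of two $N$. The resulting list is hierarchical.

The trivial tower has one type and one demand, on the first day. Now take towers $G_1,\ldots,G_m$ and powers of two $P_1>\cdots>P_m\ge4S$ with $P_{j-1}>P_j^2\,\mathrm{span}(G_j)$ for $j\ge2$. We combine them as follows.

- The root has price $\gamma$ and a length $\delta$ large enough to make all lengths integers.
- Its children are $d_1,\ldots,d_m$, where $d_j$ has length $\delta/P_j$ and price $S\gamma/P_j$.
- The only child of $d_j$ is the root of $G_j$, scaled to length $\delta/P_j^2$ and price $S^2\gamma/P_j^2$.

The condition on spans makes lengths increase in post-order.

A **$j$-batch** consists of $P_j/S$ consecutive independent copies of the pattern of $G_j$. It lasts $\delta/(SP_j)$ days, and its expected weight is the price of $d_j$, which is at most $\gamma/4$. The new pattern has two halves.

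- With probability $\theta$, the first half holds $P_1/S$ 1-batches, starting on days $0,\delta/P_1,2\delta/P_1,\ldots$. Together they have expected weight $\gamma$.
- The second half is a burst of $m$ segments of length $\delta/S$. Segment $j$ has room for $P_j$ consecutive $j$-batches. We toss a fair coin for each batch, and the whole burst stops at the first tail.

The burst has expected weight at most $\gamma/4$. We choose $\theta$ to make the total $\gamma$.

**Lemma 22.** *The pattern of a tower satisfies the hypothesis of Lemma 12 with $C=6$.*

*Proof.* Demands above $\phi_k$ count with a factor of at most $1/N$, so they contribute at most $\gamma_k$ when $N$ is large. We show by induction that the other demands contribute at most $5\gamma_k$. This is clear for the trivial tower.

If $k$ is the root, the current copy contributes at most $5\gamma/16$ by induction. The later copies contribute at most $2\gamma$.

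If $k=d_j$, only copies of $G_1,\ldots,G_j$ count. The current copy contributes at most $5\gamma_k/4$. In the first half, $J$ meets at most $P_1/P_j$ batches, of total expected weight at most $\gamma_k$. In the burst, the rest of the current batch contributes at most $\gamma_k$. All later batches together contribute at most $\gamma_k$, because of the coins.

If $k$ belongs to $G_j$, then $J$ lies in the first half or in one segment. It therefore sees copies of a single $G_i$. If $i>j$, they do not count. If $i=j$, then $J$ lies within one copy or is idle, and we use induction. If $i<j$, then $\delta_k>\delta/P_i$, and each copy lasts at most $\delta_k/P_i$ days. Copies carry expected weight $S^2\gamma/\delta\le\gamma_k/\delta_k$ per day. So the current copy contributes at most $5\gamma_k/P_i$, and the later ones at most $\gamma_k$. □

The *ratio* of an edge is the length of the parent divided by that of the child. Give an edge of ratio $P$ the value $8^{-P}$. The **budget** $\beta(G)$ is the largest total value of a path from a leaf to the root. In the construction above,

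$$\beta(G)=\max_j\big(\beta(G_j)+2\cdot8^{-P_j}\big).$$

**Lemma 23.** *If $\beta(G)<1$, then the list of $G$ has $\Lambda\le8S$.*

*Proof.* Let $N$ exceed every ratio between prices. If $h$ exceeds all capacities, the root alone determines slice $h$. Otherwise, let $k$ be the first type with $\phi_k\ge h$. Types before $k-1$ are shorter than $k$, and more expensive at height $h$.

A type after $k$ that is not an ancestor of $k$ lies under a later sibling of some node $v$, where $v$ is $k$ or an ancestor of $k$. That type is longer than $v$ and has no smaller rate, so copies of $v$ are as good. Hence slice $h$ is determined by $k-1$, $k$ and the ancestors of $k$.

Consider a rung $x$ attained by a proper ancestor of $k$. Let $P$ be the ratio of the edge below that ancestor on the path to $k$. Then $\kappa(x/P,h)\le S\kappa(x,h)$, so $\kappa(x/p,h)\le8S\kappa(x,h)$ for all $p\le8P$. Thus $p\,c(x/p,h)>8S\,c(x,h)$ requires $P<p/8$, and it also requires $p>8S$. The budget allows fewer than $8^{p/8}$ such edges on the path. So the number of rungs that satisfy this inequality is at most $2^{3p/8}+2<2^p$. □

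Offline, we serve the trivial pattern by its only type, and all copies recursively. As the one exception, we serve a completed burst by buying the root. Let $a(G)$ be the expected cost divided by the price of the root. It is non-negative and invariant under scaling.

Let $q:=2^{-(P_1+\cdots+P_m)}$, and let $W_j\gamma$ be the expected weight in copies of $G_j$. Then $\sum_jW_j=1$ and $W_j\le2^{-(P_1+\cdots+P_{j-1})}\le q\,4^{P_j}$. A full segment has expected weight $S\gamma$. Therefore

$$a(G)=\sum_ja(G_j)W_j-q\Big(S\sum_ja(G_j)-1\Big).\tag{1}$$

**Lemma 24.** *There is a tower with $\beta(G)<1$ and $a(G)<4/S^2$.*

*Proof.* For $0<\beta\le1$, let $A(\beta):=\inf\{a(G):\beta(G)<\beta\}$. The trivial tower shows that $A(\beta)\in[0,1]$. The function $A$ is non-increasing and left-continuous, and hence upper semicontinuous. So $A(\beta)+2\beta$ attains a maximum on $[1/2,1]$, at some $\beta^*$. This maximum is at least 2, so it is also the maximum on $(0,1]$. With $a^*:=A(\beta^*)$, we get

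$$A(\beta^*-\eta)\le a^*+2\eta\qquad\text{for }0<\eta<1/2 .$$

For $j=m,m-1,\ldots,1$, first choose $P_j$ as large as the construction requires. Then choose $G_j$ with

$$\beta(G_j)<\beta^*-2\cdot8^{-P_j}\qquad\text{and}\qquad a(G_j)\le a^*+5\cdot8^{-P_j}.$$

The combined tower $G$ has budget below $\beta^*$, as does each $G_j$. So all of them have $a\ge a^*$. By (1),

$$a^*\le a(G)\le a^*+5q\sum_j2^{-P_j}-q(mSa^*-1).$$

Since $5\sum_j2^{-P_j}<1$, it follows that $mSa^*<2$. Hence $a^*<4/S^2$, and the definition of $a^*$ provides the required tower. □

By Lemmas 12 and 22, this tower has ratio at least $1/(12a(G))$. Lemma 23 bounds its splitting number from above, and Theorem 21 then bounds it from below.

**Theorem 25.** *For every power of two $S\ge4$, there is a hierarchical list with $\Lambda=\Theta(S)$ and $\mathrm{cr}\ge S^2/48$.*

## 6. Arbitrary Lists

Without a restriction on the list, no function of $\Lambda$ bounds the ratio. The example below is a binary search, as in lower bounds for online hitting sets [7].

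**Theorem 26.** *Every list has $\mathrm{cr}=O(\lg K)$. For every $K=2^n$, there is a list with $\Lambda=1$ and $\mathrm{cr}\ge(n+1)/6$.*

*Proof.* For the upper bound, give height $h$ the at most $K$ rates $\kappa(\delta_k,h)$, each with exponent $\lceil\lg K\rceil+1$. By Lemma 8, the heights with $\kappa(\delta_k,h)=\sigma$ have load at most $(E+1)\sigma\delta_k$ in $\delta_k$ days. This gives (L1), and summing over $\sigma\le\gamma_k/\delta_k$ gives (L2).

For the lower bound, take types $k=1,\ldots,K$ with $\gamma_k=1$, $\delta_k=2^{n+k}$ and $\phi_k=N^{K-k}$, where $N:=\delta_K$. At height $h$, let $k$ be the last type with $\phi_k\ge h$. Earlier types are shorter and have the same price. Types after $k+1$ cost at least $N$, so they are no better than copies of $k$. If no such $k$ exists, only type 1 matters. Thus every slice has at most two rungs, and $\Lambda=1$.

Let $[i_0,j_0]:=[1,K]$. For $s=0,\ldots,n$, issue demand $\phi_{j_s}$ with weight 1 on day $t_s:=\delta_{i_s}/2+s$. For $s<n$, choose $[i_{s+1},j_{s+1}]$ as a uniformly random half of $[i_s,j_s]$, and reveal it on day $t_s+1$. The days $t_s$ increase, and $t_s\in[\delta_{i_s}/2,\delta_{i_s})$. One permit of type $i_n=j_n$, bought on day 0, serves all demands.

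Fix a type $k$ and an aligned interval $J$ of length $\delta_k$. Demands above $\phi_k$ contribute at most $(n+1)/N\le1$ in Lemma 12. If $J$ starts at 0, every other demand in $J$ has $k\in[i_s,j_s]$. If not, all demands in $J$ have the same $i_s$. Either condition survives a halving with probability at most $1/2$, so these demands contribute at most 2 in expectation. Lemma 12 applies with $C=3$. □

## 7. Discussion

Whether time and capacity interact depends on the class of the list. For orthogonal lists, including GPP, they do not, up to a constant factor. For hierarchical lists they do, although the worst-case ratio $\Theta(\lg K)$ gives no sign of it.

**Summary of Results.** The table lists the randomized ratios.

| lists | hardest fixed size | varying size | lower bound for varying size |
|---|---|---|---|
| orthogonal | $\Theta(\Lambda)$ | $O(\Lambda)$ | $\Omega(\Lambda)$ for every list |
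| hierarchical | $\Theta(\Lambda)$ | $O(\Lambda\min\{\Lambda,\lg^*K\})$ | $\Omega(\Lambda^2)$ for some lists with arbitrarily large $\Lambda$ |
| arbitrary | $\Theta(\Lambda)$ | $O(\lg K)$ | $\Omega(\lg K)$ for some lists with $\Lambda=1$ |

**Summary of Open Questions.**

1. Lemma 24 gives no bound on the number of types. We do not know whether the factor $\lg^*K$ in Theorem 21 can be replaced by a function that grows more slowly.
2. Is there an explicit formula for $\mathrm{cr}(\Pi)$, up to constants, for every hierarchical list, or for every list?
3. What is the answer to Question 2 for deterministic algorithms? A large group lets such an algorithm mix types, so the number of copies needed at each rung should matter.

**Further Research Directions.** On a tree, the network leasing problems of [6, Section 6] decompose into one parking permit instance per edge, and general metrics cost a further factor $O(\lg|V|)$. Theorem 16 therefore gives ratio $O(\Lambda\lg|V|)$ for leasing Steiner network, leasing rent-or-buy and orthogonal leasing buy-at-bulk. It would be interesting to know for which lists this product is necessary.
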